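\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{Rem}{Remark}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\eye}{\mathrm{I}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\act}{\mathbb{A}}
\newcommand{\ina}{\overline{\mathbb{A}}}
\newcommand{\lt}{\tilde{\lambda}}
\newcommand{\iter}{\mathrm{it}}

\title{Limits of block-diagonal preconditioning with active-set-independent Schur complement approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the double saddle-point systems that the sequential homotopy method generates for Poisson control with control bounds, discretized by linear finite elements on the unit square or cube ($d=2,3$). Pearson and Potschka precondition such systems with two Schur complement approximations that do not depend on the active set. We determine, up to logarithms, the best worst-case behavior of any block-diagonal preconditioner consisting of the exact control block and two such symmetric positive definite matrices. Let $\delta\le1$ be the sum of the regularization parameter and the positive homotopy parameter. On sufficiently fine meshes, every choice of the two matrices admits an active set and a right-hand side for which {\scshape minres} in exact arithmetic needs $\delta^{-d/(2d+4)}$ steps, up to a logarithmic factor, to halve the residual. An explicit choice attains this exponent, and the matching strategy of Pearson and Potschka does not. If the residual polynomial must remain small under small relative perturbations of the eigenvalues, the optimal exponent rises to $1/2$, and the matching strategy attains it.
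\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{ACTIVE-SET-INDEPENDENT SCHUR COMPLEMENT APPROXIMATIONS}{ACTIVE-SET-INDEPENDENT SCHUR COMPLEMENT APPROXIMATIONS}

\section{Introduction}\label{sec:Intro}

We consider the linear systems that arise in active-set methods for the optimal control problem
\begin{equation}\label{eqn:problem}
  \begin{aligned}
  \min~&\frac12\int_\Omega\abs{u-u_{\mathrm d}}^2+\frac\gamma2\int_\Omega\abs{q}^2
  \quad\text{over } u\in H_0^1(\Omega),\ q\in L^2(\Omega)\\
  \text{s.t.}~&a\Delta u=q,\quad q_{\mathrm l}\le q\le q_{\mathrm u},
  \end{aligned}
\end{equation}
where $\Omega=(0,1)^d$, $d\in\{2,3\}$, and $a,\gamma>0$. This is the linear member of the benchmark family that Pearson and Potschka~\cite{PePo} solve with an inexact version of the sequential homotopy method~\cite{PoBo}. Each Newton step requires the solution of a double saddle-point system, which depends on a homotopy parameter $\lambda>0$ and on the current active set. With exact Schur complements, block-diagonal preconditioning confines the eigenvalues to two fixed intervals~\cite{PePo,BrGr,SoZu}.

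In their implementation, Pearson and Potschka replace both Schur complements by matrices that do not depend on the active set, and construct the second by a matching strategy~\cite{PeWa}. We call any such pair of approximations \emph{frozen}. A frozen pair need not be rebuilt when the active set changes, and it can be applied with standard elliptic solvers. We ask how much could be gained from a better frozen pair, with no restriction on its sparsity or cost.

Preconditioners that use little or no information on the active set have a long history. Stoll and Wathen~\cite{StWa} use a Schur complement approximation that is the same for all Newton steps. Herzog and Sachs~\cite{HeSa} obtain condition numbers that are independent of the mesh but grow as $\gamma\to0$, and the recent bounds of Haaf and Herzog~\cite{HaHe} for a proximal method are uniform in the iterates but depend on the control cost. Other methods~\cite{ScUl,PST} build the active set into the approximation in order to weaken the dependence on $\gamma$. Eigenvalue bounds for double saddle-point systems in terms of the quality of the approximate Schur complements are given in~\cite{BrGr,BMPP}. These results concern particular preconditioners, or bound the iteration count from above. We know of no earlier lower bound on the iteration count that covers all frozen pairs. A lower bound on the condition number would not give one, since a preconditioner might gather the eigenvalues into a few distant clusters.

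Put $\delta=\lambda+\gamma$. We count the {\scshape minres} steps needed to halve the residual, in the worst case over active sets, right-hand sides, and meshes, when the preconditioner is block-diagonal and its control block is exact. We also consider a \emph{stable} count, for which the residual polynomial must be small on an interval of relative radius $\sigma$ around each eigenvalue. The following table gives the orders that we prove, up to powers of $\log(e/\delta)$ and, in the last column, of $\log(e/\sigma)$.
\begin{center}
\smallskip
\begin{tabular}{lccc}
  \hline
  & Exact, $d=2$ & Exact, $d=3$ & Stable, $d=2,3$\\ \hline
  Best frozen pair & $\delta^{-1/4}$ & $\delta^{-3/10}$ & $\delta^{-1/2}$\\
  Matching pair of~\cite{PePo} & between $\delta^{-3/8}$ and $\delta^{-1/2}$ & $\delta^{-1/2}$ & $\delta^{-1/2}$\\ \hline
\end{tabular}
\smallskip
\end{center}
Thus no frozen pair is robust in $\delta$. In exact arithmetic the matching pair can be improved by a power of $\delta$, using the same number of elliptic solves per step. Its stable count can be improved by logarithmic factors at most.

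The main contribution is the set of lower bounds in the first row. We divide $\Omega$ into cells and vary the density of inactive nodes in each cell independently. A determinant identity shows that varying a single cell sweeps the eigenvalues over a large set. On the other hand, the sensitivities of an eigenvalue to all the cells have a bounded sum. These two facts are compatible only if, for some active set, the eigenvalues already fill a large set densely.

Section~\ref{sec:Setting} fixes the linear systems and the iteration counts. Section~\ref{sec:Eig} proves the spreading of the eigenvalues, and Section~\ref{sec:Lower} converts it into lower bounds. In Section~\ref{sec:Specific} we analyze the two preconditioners that attain the optimal exponents.

\section{Active-set systems and frozen preconditioners}\label{sec:Setting}

We discretize the control, state, and adjoint with P1 finite elements on a shape-regular, quasi-uniform family of simplicial meshes of size $h$, using the nodal basis functions $\varphi_1,\dotsc,\varphi_n$ of the interior nodes. Let $M$ be the mass matrix, $M_Q$ its diagonal, and $K$ the stiffness matrix. With the augmented Lagrangian parameter $\rho\ge0$, we write
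\[
  \delta=\lambda+\gamma,\qquad \lt=\frac{\lambda}{1+\rho\lambda},\qquad L=\log(e/\delta).
\]
Throughout, $\lambda,\gamma>0$ and $\delta\le1$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $a$, $d$, and the regularity constants of the mesh family.

Let $\act\subset\{1,\dotsc,n\}$ be the active set, and let $\eye_{\ina}$ consist of the columns of the identity indexed by its complement $\ina$. The system matrix of~\cite[Sec.~5]{PePo} is
\begin{equation}\label{eqn:system}
  \mathcal A_\act=\begin{pmatrix}A_1&B_1^T&0\\ B_1&-A_2&B_2^T\\ 0&B_2&A_3\end{pmatrix},\qquad
  \begin{aligned}
    A_1&=\eye_{\ina}^T(\lambda M_Q+\gamma M)\eye_{\ina}, & B_1&=M\eye_{\ina},\\
    A_2&=\lt K,\quad A_3=\lambda K+M, & B_2&=aK.
  \end{aligned}
\end{equation}
The nonlinear benchmark of~\cite{PePo} yields the same matrix at every iterate with $u=0$. Every set $\act$ occurs for suitable control bounds. We abbreviate
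\[
  W_\act=B_1A_1^{-1}B_1^T,\qquad S_0=A_2+B_2^TA_3^{-1}B_2,
\]
with $W_\act=0$ if all controls are active.

A \emph{frozen pair} consists of two symmetric positive definite matrices $\hat S_1,\hat S_2\in\R^{n\times n}$. They may depend in any way on the mesh and on $a,\lambda,\gamma,\rho$, but not on $\act$. We set
\[
  \mathcal P_\act=\mathrm{diag}(A_1,\hat S_1,\hat S_2),\qquad \Sigma_\act=\text{spectrum of }\mathcal P_\act^{-1}\mathcal A_\act .
\]
This includes the basic and matching preconditioners of~\cite[Secs.~5.1--5.2]{PePo}, and their variants with fixed symmetric positive definite multigrid approximations of the last two blocks.

For a nonempty compact set $E\subset\R\setminus\{0\}$ and $\sigma\ge0$, let
\[
  \abs{E}_*=\int_E\frac{\ud x}{\abs x},\qquad E^\sigma=\{e^sx \mid x\in E,\ \abs s\le\sigma\}.
\]
Let $\deg(E)\ge1$ be the least degree of a real polynomial $p$ with $p(0)=1$ and $\abs p\le\frac12$ on $E$. The quantity that we study is
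\[
  \iter_\sigma(\hat S_1,\hat S_2)=\max_\act\ \deg(\Sigma_\act^\sigma).
\]
The largest relative residual after $m$ steps of {\scshape minres}, measured in the $\mathcal P_\act^{-1}$-norm and maximized over right-hand sides, equals the minimum of $\max_{\Sigma_\act}\abs p$ over polynomials of degree at most $m$ with $p(0)=1$; see~\cite{GrGu}. Hence $\iter_0$ is precisely the number of steps needed in exact arithmetic to halve the residual for all active sets and right-hand sides. By taking powers of $p$, an upper bound extends to a tolerance $\kappa<\frac12$ at the cost of a factor $\lceil\log_2(1/\kappa)\rceil$.

For $\sigma>0$, $\iter_\sigma$ is the stable count. Polynomials that are small on tiny intervals around the eigenvalues underlie Greenbaum's analysis of finite precision Lanczos recurrences~\cite{Gr89}; see also~\cite{MMS}. A lower bound on $\iter_\sigma$ limits what such polynomials can certify. It is not a statement about a particular floating-point implementation.

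We use three standard facts. First, with $\beta=2/(d+2)$,
\begin{equation}\label{eqn:mass}
  \beta M\preceq M_Q\preceq2M,\qquad M_Q-\beta M\preceq Ch^2K .
\end{equation}
The first bounds are from~\cite{Wa}, and the last holds because on each element $M_Q-\beta M$ annihilates constants. It follows that $A_1\succeq\beta\delta\,\eye_{\ina}^TM\eye_{\ina}$, and so
\begin{equation}\label{eqn:Wbound}
  W_\act\preceq(\beta\delta)^{-1}M\quad\text{for all }\act .
\end{equation}
Second, the ordered Dirichlet eigenvalues $k_i$ of $-\Delta$ and the ordered eigenvalues $k_{i,h}$ of $M^{-1}K$ satisfy
\begin{equation}\label{eqn:laplace}
  i^{2/d}\le k_i\le k_{i,h},\qquad k_{i,h}\le k_i+Ch^2k_i^2\quad\text{if }h^2k_i\le c ;
\end{equation}
the first inequality follows from the explicit spectrum of the cube, and for the others see~\cite[Ch.~6]{StFi}. Third, by Ostrowski's theorem~\cite[Thm.~4.5.9]{HoJo}, replacing a preconditioner $\mathcal P$ by $\mathcal P'$ with $\tau^{-1}\mathcal P\preceq\mathcal P'\preceq\tau\mathcal P$ multiplies each ordered eigenvalue by a factor in $[\tau^{-1},\tau]$.

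\section{Eigenvalues of the preconditioned systems}\label{sec:Eig}

We fix a frozen pair. To interpolate between active sets, we associate with any symmetric $W\succeq0$ of order $n$ the matrices
\[
  \mathcal A(W)=\begin{pmatrix}\eye&W^{1/2}&0\\ W^{1/2}&-A_2&B_2^T\\ 0&B_2&A_3\end{pmatrix},\qquad \mathcal P=\mathrm{diag}(\eye,\hat S_1,\hat S_2).
\]
Eliminating the first and third blocks shows that $\mathcal P^{-1}\mathcal A(W)$ has $n$ negative and $2n$ positive eigenvalues, and that
\begin{equation}\label{eqn:det}
  \abs{\det\mathcal A(W)}=\det(A_3)\det(S_0+W).
\end{equation}
For $x\ne1$, the Schur complement of the leading block of $\mathcal A(W)-x\mathcal P$ is
\[
  Q_x(W)=\begin{pmatrix}\frac1{x-1}W-A_2-x\hat S_1&B_2^T\\ B_2&A_3-x\hat S_2\end{pmatrix}.
\]
The corresponding Schur complement of $\mathcal A_\act-x\mathcal P_\act$ is $Q_x(W_\act)$. Thus the spectrum of $\mathcal P^{-1}\mathcal A(W_\act)$ agrees with $\Sigma_\act$, except possibly at $1$.

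Let $\nu_W(x)$ be the number of eigenvalues of $\mathcal P^{-1}\mathcal A(W)$ above $x$ if $x>1$, and below $x$ if $x<1$. By Sylvester's law of inertia, $\nu_W(x)$ is the number of positive eigenvalues of $Q_x(W)$ in the first case, and the number of negative ones in the second. In both cases $\nu_W(x)$ is nondecreasing in $W$, and grows by at most one under a positive semi-definite update of rank one.

We work on a logarithmic scale. Let $t_1^-(W)\le\dots\le t_n^-(W)$ be the numbers $\log\abs\mu$ for the negative eigenvalues $\mu$, and let $t_1^+(W)\le\dots\le t_{2n}^+(W)$ be the numbers $\log\max(\mu,2)$ for the positive ones. Our first result bounds their motion independently of the frozen pair.

\begin{lemma}\label{lem:lip}
If $W,W'\succeq0$, $\tau\ge1$, and $W'\preceq\tau W+(\tau-1)A_2$, then
\[
  t_i^\pm(W')\le t_i^\pm(W)+2\log\tau\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
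It suffices to show that $\nu_{W'}(\tau^2x)\le\nu_W(x)$ for $x\ge2$ and for $x<0$. Congruence with $Z=\mathrm{diag}(\tau^{1/2}\eye,\tau^{-1/2}\eye)$ or with $Z^{-1}$ leaves the off-diagonal blocks of $Q_{\tau^2x}(W')$ unchanged.

Let $x\ge2$. Then $\tau^2x-1\ge\tau^2(x-1)\ge\tau$, so the diagonal blocks of $ZQ_{\tau^2x}(W')Z$ satisfy
\begin{align*}
  \frac{\tau W'}{\tau^2x-1}-\tau A_2-\tau^3x\hat S_1&\preceq\frac W{x-1}-A_2-x\hat S_1,\\
  \tau^{-1}A_3-\tau x\hat S_2&\preceq A_3-x\hat S_2 .
\end{align*}
Hence $Q_{\tau^2x}(W')$ has no more positive eigenvalues than $Q_x(W)$.

Let $x<0$. The diagonal blocks of $Z^{-1}Q_{\tau^2x}(W')Z^{-1}$ satisfy
\begin{align*}
  -\frac{W'}{\tau(1+\tau^2\abs x)}-\tau^{-1}A_2+\tau\abs x\hat S_1&\succeq-\frac W{1+\abs x}-A_2+\abs x\hat S_1,\\
  \tau A_3+\tau^3\abs x\hat S_2&\succeq A_3+\abs x\hat S_2 .
\end{align*}
Hence $Q_{\tau^2x}(W')$ has no more negative eigenvalues than $Q_x(W)$.
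\end{proof}

The next result says that a large change of $S_0+W$, even in one direction, sweeps the eigenvalues over a large set. The proof uses the finite-dimensional form of Krein's spectral shift function for rank-one perturbations~\cite{Si}. We write $\abs{\,\cdot\,}$ for the Lebesgue measure of a set.

\begin{lemma}\label{lem:sweep}
If $0\preceq W\preceq W'$ and $y\ne0$, then
\[
  \sum_\pm\Bigl|\bigcup_i\bigl[t_i^\pm(W),t_i^\pm(W')\bigr]\Bigr|\ \ge\ \log\frac{y^T(S_0+W')y}{y^T(S_0+W)y}-\log2 .
\]
\end{lemma}
\begin{proof}
Let $V=W'-W$. We may assume that $y^TVy>0$. Put $v=Vy/(y^TVy)^{1/2}$ and $W''=W+vv^T$. The Cauchy--Schwarz inequality gives $W''\preceq W'$, and also
\[
  \frac{\det(S_0+W'')}{\det(S_0+W)}=1+v^T(S_0+W)^{-1}v\ge1+\frac{(v^Ty)^2}{y^T(S_0+W)y}=\frac{y^T(S_0+W')y}{y^T(S_0+W)y}.
\]
By~\eqref{eqn:det}, the logarithm of the left-hand side is the change in $\sum\log\abs\mu$, summed over all eigenvalues, when $W$ is replaced by $W''$. In terms of $\xi=\nu_{W''}-\nu_W$, this change equals
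\[
  \int_{-\infty}^0\xi(x)\frac{\ud x}{\abs x}-\int_0^1\xi(x)\frac{\ud x}x+\int_1^\infty\xi(x)\frac{\ud x}x .
\]
Since $\xi$ takes only the values $0$ and $1$, this is at most $\log2$ plus the measure, with respect to $\ud x/\abs x$, of the set of $x\notin[0,2]$ with $\xi(x)=1$. At such a point $\nu_{W'}(x)>\nu_W(x)$. Therefore $t_i^\pm(W)\le\log\abs x<t_i^\pm(W')$ for some $i$, where $\pm$ is the sign of $x$.
\end{proof}

A single eigenvalue could account for the whole swept set. The following result shows that this is impossible when there are many independent parameters. The idea of summing the derivatives over all parameters, and comparing the sum with a common shift, comes from Wegner's estimate for random operators~\cite{We}. Wegner bounds the density of eigenvalues from above, whereas we need a lower bound on the size of the set that they fill.

\begin{lemma}\label{lem:average}
Let $\eta>0$, and let $t_1\le\dots\le t_r$ be real functions on $[0,L]^N$ such that $t_i(\theta')\le t_i(\theta)+2s$ whenever $s\ge0$ and $\theta'_j\le\theta_j+s$ for all $j$. Write $\theta^{j,s}$ for $\theta$ with its $j$th entry replaced by $s$, and set
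\[
  U(\theta)=\bigcup_i\,[t_i(\theta)-\eta,t_i(\theta)+\eta],\qquad X_j(\theta)=\bigcup_i\,[t_i(\theta^{j,0}),t_i(\theta^{j,L})].
\]
Then, for $\theta$ uniformly distributed on $[0,L]^N$,
\[
  \frac1N\sum_{j=1}^N\Ex\abs{X_j}\le\Bigl(1+\frac{4L}{\eta N}\Bigr)\Ex\abs U .
\]
\end{lemma}
\begin{proof}
Each $t_i$ is Lipschitz continuous and nondecreasing in every variable. It is therefore differentiable almost everywhere, with $\partial_jt_i\ge0$ and $\sum_j\partial_jt_i\le2$.

Set $t_0=-\infty$ and $t_{r+1}=\infty$. Call $i\in\{1,\dotsc,r\}$ \emph{exposed} at $\theta$ if one of the two gaps $t_{i+1}-t_i$ and $t_i-t_{i-1}$ exceeds $\eta$ there, and let $\chi_i(\theta)$ be the indicator of this event. To an exposed index we assign the open interval of length $\eta/2$ that lies in such a gap and has $t_i$ as an endpoint. These intervals are disjoint subsets of $U$, so $\sum_i\chi_i\le2\abs U/\eta$.

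Fix $\theta$ and $j$, and let $x\in X_j(\theta)\setminus U(\theta)$. There are indices $0\le i\le r$ and $1\le l\le r$ with
\[
  t_i(\theta)+\eta<x<t_{i+1}(\theta)-\eta,\qquad t_l(\theta^{j,0})\le x\le t_l(\theta^{j,L}).
\]
If $l\le i$, then $x\le t_i(\theta^{j,L})$, and so $x=t_i(\theta^{j,s})$ for some $s>\theta_j$. By monotonicity $t_{i+1}(\theta^{j,s})>x+\eta$, so $i$ is exposed at $\theta^{j,s}$. If $l>i$, then likewise $x=t_{i+1}(\theta^{j,s})$ for some $s<\theta_j$, and $i+1$ is exposed at $\theta^{j,s}$. In either case $x$ is a value that one of the Lipschitz functions $s\mapsto t_i(\theta^{j,s})$ takes while its index is exposed. Consequently
\[
  \abs{X_j(\theta)}\le\abs{U(\theta)}+\sum_i\int_0^L(\chi_i\,\partial_jt_i)(\theta^{j,s})\,\ud s .
\]
Taking expectations and summing over $j$ gives
\[
  \sum_j\Ex\abs{X_j}\le N\,\Ex\abs U+L\,\Ex\sum_i\chi_i\sum_j\partial_jt_i\le\Bigl(N+\frac{4L}\eta\Bigr)\Ex\abs U ,
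\]
which is the assertion.
\end{proof}

We now apply these results to~\eqref{eqn:system}. The homotopy term $A_2=\lt K$ plays a specific role in the last step of the proof: it allows us to round a density of inactive nodes to an actual active set, whatever the frozen pair may be.

\begin{theorem}\label{thm:spread}
Let $0<\eta\le1$ and $h\le c(\lt\delta\eta)^3$. For every frozen pair there is an active set $\act$ such that
\[
  \abs{\Sigma_\act^\eta}_*\ \ge\ \log\frac1\delta-\frac4d\log\frac{L^2}\eta-C .
\]
\end{theorem}
\begin{proof}
Partition $\Omega$ into $N=H^{-d}$ cubes $\Omega_1,\dotsc,\Omega_N$ of side $H=1/\lceil(L^2/\eta)^{1/d}\rceil$. Then $N\ge L^2/\eta$ and $H\ge\frac12(\eta/L^2)^{1/d}$, so it suffices to prove the lower bound $\log(H^4/\delta)-C$. This is trivial unless $\delta/H^4$ is smaller than any prescribed constant. Since $h^2\le\delta$, we may therefore assume that $h/H^2$ is as small a constant as we need.

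\emph{Step 1: the cells.} Let $J$ be a maximal set of interior nodes no two of which share an element, and partition it into sets $J_j$ of nodes lying in the closure of $\Omega_j$. The functions $\varphi_i$, $i\in J$, are orthogonal in $L^2(\Omega)$. If $\ina\subset J$, then $A_1$ is diagonal with entries $\delta M_{ii}$, and hence
\[
  W_\act=\sum_{i\in\ina}w_iw_i^T,\qquad w_i=(\delta M_{ii})^{-1/2}Me_i .
\]
Put $W_j=\sum_{i\in J_j}w_iw_i^T$. Identifying vectors with finite element functions, we have $y^TW_jy=\delta^{-1}\norm{\Pi_jy}_{L^2}^2$, where $\Pi_j$ is the $L^2$-orthogonal projection onto the span of the $\varphi_i$ with $i\in J_j$. The ranges of the $\Pi_j$ are mutually orthogonal.

Fix a smooth function $\psi$ supported in $[\frac14,\frac34]^d$ and equal to $1$ on $[\frac13,\frac23]^d$. Let $\psi_j$ be its translated and dilated copy on $\Omega_j$. Then $\Pi_l\psi_j=0$ for $l\ne j$. By maximality, every interior node lies within distance $h$ of $J$. So at least $c(H/h)^d$ of the $\varphi_i$ with $i\in J_j$ are supported where $\psi_j=1$, and each contributes at least $ch^d$ to $\norm{\Pi_j\psi_j}_{L^2}^2$. Thus $\norm{\Pi_j\psi_j}_{L^2}^2\ge cH^d$.

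Let $y_j$ be the Ritz projection of $\psi_j$. The Poincar\'e inequality and the usual $H^1$ error estimate give $\norm{y_j-\psi_j}_{L^2}\le Ch\abs{\psi_j}_{H^2}\le ChH^{d/2-2}$. As $h/H^2$ is small and $h^2\le\delta$, we obtain
\begin{equation}\label{eqn:cell1}
  c\,\delta^{-1}H^d\le y_j^TW_jy_j\le C\delta^{-1}H^d,\qquad \sum_{l\ne j}y_j^TW_ly_j\le CH^{d-4}.
\end{equation}
Moreover $S_0\preceq K+a^2KM^{-1}K$, and $v^TKy_j=-(\Delta\psi_j,v)_{L^2}$ for every finite element function $v$. Therefore
\begin{equation}\label{eqn:cell2}
  y_j^TS_0y_j\le\norm{\nabla\psi_j}_{L^2}^2+a^2\norm{\Delta\psi_j}_{L^2}^2\le CH^{d-4}.
\end{equation}

\emph{Step 2: random densities.} For $\theta\in[0,L]^N$ let
\[
  W(\theta)=\sum_{j=1}^Ne^{\theta_j-L}W_j .
\]
Since $e^{-L}\le\delta$, estimates~\eqref{eqn:cell1} and~\eqref{eqn:cell2} show that, for all $\theta$ and $j$,
\[
  \frac{y_j^T(S_0+W(\theta^{j,L}))y_j}{y_j^T(S_0+W(\theta^{j,0}))y_j}\ge\frac{cH^4}\delta .
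\]
If $\theta_j'\le\theta_j+s$ for all $j$, then $W(\theta')\preceq e^sW(\theta)$. By Lemma~\ref{lem:lip}, both families $t_i^-(W(\theta))$ and $t_i^+(W(\theta))$ satisfy the hypothesis of Lemma~\ref{lem:average}. We apply that lemma to each family with $\eta/2$ in place of $\eta$, and denote the resulting sets by $U^\pm$ and $X_j^\pm$. Lemma~\ref{lem:sweep} gives
\[
  \abs{X_j^-}+\abs{X_j^+}\ge\ell:=\log(H^4/\delta)-C ,
\]
where we may assume that $0\le\ell\le L$. As $8L/(\eta N)\le8/L$, there is a point $\theta$ with
\begin{equation}\label{eqn:goodtheta}
  \abs{U^-(\theta)}+\abs{U^+(\theta)}\ge\frac\ell{1+8/L}\ge\ell-8 .
\end{equation}

\emph{Step 3: rounding.} Fix this $\theta$. Declare each node of $J_j$ inactive with probability $e^{\theta_j-L}$, independently, and all other nodes active. Then $\Ex W_\act=W(\theta)$. H\"older's inequality and the embedding $H_0^1\subset L^6$ give
\[
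  \delta\,(w_i^Tv)^2\le\norm v_{L^2(\mathrm{supp}\,\varphi_i)}^2\le Ch^{2d/3}\,v^TKv ,
\]
that is, $w_i^TA_2^{-1}w_i\le Ch^{2d/3}/(\lt\delta)$. By independence and $n\le Ch^{-d}$, the Frobenius norm satisfies
\[
  \Ex\norm{A_2^{-1/2}(W_\act-W(\theta))A_2^{-1/2}}_F^2\le\sum_{i\in J}(w_i^TA_2^{-1}w_i)^2\le\frac{Ch^{d/3}}{(\lt\delta)^2}\le\frac{\eta^2}{16},
\]
where the last step uses the assumption on $h$. Hence some active set satisfies $-\frac\eta4A_2\preceq W_\act-W(\theta)\preceq\frac\eta4A_2$. Lemma~\ref{lem:lip}, applied in both directions with $\tau=1+\eta/4$, shows that $\abs{t_i^\pm(W_\act)-t_i^\pm(W(\theta))}\le\eta/2$ for all $i$.

Every point of $U^\pm(\theta)$ thus lies within distance $\eta$ of some $t_i^\pm(W_\act)$. The numbers $\pm\exp t_i^\pm(W_\act)$ belong to $\Sigma_\act$, with the possible exception of the value $2$, which accounts for measure at most $2\eta\le2$. By~\eqref{eqn:goodtheta}, $\abs{\Sigma_\act^\eta}_*\ge\ell-10$.
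\end{proof}

\section{Lower bounds for preconditioned iterative methods}\label{sec:Lower}

Theorem~\ref{thm:spread} says nothing about where the eigenvalues lie, or how they are divided between the two half-axes. We therefore need estimates for polynomials that depend on the measure $\abs{\,\cdot\,}_*$ alone.

\subsection{Exact arithmetic}

The auxiliary function in the next proof is a signed variant of the one that Pommerenke~\cite{Po} used to compute the analytic capacity of subsets of the line.

\begin{lemma}\label{lem:poly}
If $\Sigma\subset\R\setminus\{0\}$ is finite and nonempty and $\deg(\Sigma)=m$, then
\[
  \abs{\Sigma^\eta}_*\le2\log(4m)+2m\eta\quad\text{for all }\eta>0 .
\]
\end{lemma}
\begin{proof}
Let $p$ attain $\deg(\Sigma)$, and let $E=\{x\in\R\mid\abs{p(x)}\le\frac12\}$. This set is compact, contains $\Sigma$, and does not contain $0$. Each of its components, and each gap between consecutive components, contains one of the at most $2m-1$ critical points of $p^2$. So $E$ has at most $m$ components, and $\abs{\Sigma^\eta}_*\le\ell+2m\eta$ with $\ell=\abs E_*$.

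The function
\[
  \Phi(z)=\int_E\frac{\mathrm{sign}(x)}{x-z}\,\ud x
\]
is holomorphic outside $E$, vanishes at infinity, and satisfies $\Phi(0)=\ell$ and $\abs{\mathrm{Im}\,\Phi}<\pi$. Hence $f=\tanh(\Phi/4)$ is holomorphic outside $E$, with $\abs f<1$ and $f(\infty)=0$. The maximum principle, applied to $pf^m$ on the complement of $E$ in the Riemann sphere, gives
\[
  \tfrac12\ge\tanh^m(\ell/4)\ge1-m\bigl(1-\tanh(\ell/4)\bigr)\ge1-2me^{-\ell/2}.
\]
Thus $\ell\le2\log(4m)$.
\end{proof}

\begin{theorem}\label{thm:exact}
If $h\le c\lt^9$, then every frozen pair satisfies
\[
  \iter_0(\hat S_1,\hat S_2)\ \ge\ c\,\delta^{-d/(2d+4)}\,\bigl(\log(e/\delta)\bigr)^{-4/(d+2)} .
\]
\end{theorem}
\begin{proof}
Let $m=\iter_0(\hat S_1,\hat S_2)$ and $m_0=\delta^{-d/(2d+4)}L^{-4/(d+2)}$, so that
\[
  m_0^2=\delta^{-1}(L^2m_0)^{-4/d}.
\]
We may assume that $1\le m\le m_0$. Then $\eta=1/m_0$ satisfies $\lt\le\delta\le\eta\le1$, and Theorem~\ref{thm:spread} provides an active set with $\abs{\Sigma_\act^\eta}_*\ge2\log m_0-C$. By Lemma~\ref{lem:poly}, the same quantity is at most $2\log(4m)+2$. Hence $m\ge cm_0$.
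\end{proof}

\subsection{Stable residual polynomials}

In exact arithmetic, one root of $p$ removes an isolated eigenvalue. This is why we had to take $\eta$ of order $1/m$, and hence polynomially many cells. For the stable count, polylogarithmically many cells suffice. Musco, Musco, and Sidford~\cite{MMS} showed that stable polynomials can need a degree of order at least the fifth root of the condition number, for a specially constructed positive spectrum with few eigenvalues. We need an estimate for arbitrary spectra of both signs, with essentially the square root. We obtain it from a weighted energy argument in the style of Carleman and Agmon~\cite{GaMa,Ag}.

\begin{lemma}\label{lem:stable}
There is an absolute constant $C_0\ge1$ with the following property. Let $\Sigma\subset\R\setminus\{0\}$ be finite and nonempty, let $\sigma,\eta\in(0,1]$ and $\Lambda\ge\log(e/\sigma)$, and suppose that $\varepsilon:=C_0(\eta\Lambda)^{1/2}\le\frac14$. Then
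\[
  \deg(\Sigma^\sigma)^2\ \ge\ c\,\varepsilon\eta\Lambda^{-2}\exp\bigl((1-2\varepsilon)\abs{\Sigma^\eta}_*\bigr).
\]
\end{lemma}
\begin{proof}
We use coordinates $z=e^{t+\mathrm i\vartheta}$ in the complex plane. Gradients, discs, and $L^2$ norms refer to the flat metric on the cylinder of points $(t,\vartheta)$. Let $F^\pm=\{t\mid\pm e^t\in\Sigma^\eta\}$, and let $\omega(t)$ be half the sum of the indicator functions of $F^+$ and $F^-$. Then $\int\omega\,\ud t=\ell/2$, where $\ell=\abs{\Sigma^\eta}_*$.

\emph{Step 1: a Poincar\'e inequality.} We claim that, for suitable $C_0$, every locally Lipschitz function $f$ that vanishes on $\Sigma^\sigma$ satisfies
\begin{equation}\label{eqn:poincare}
  \norm{\omega f}\le(1+\varepsilon)\norm{\nabla f}.
\end{equation}
Fix $\mu\in\Sigma$. For $r\le1$, let $D_r$ be the disc of radius $r$ around $\mu$, let $\Gamma_r$ be its diameter in the $t$-direction, and let $f_r$ be the mean of $f$ on $\partial D_r$. The trace and Poincar\'e inequalities give $\norm{f-f_r}_{\Gamma_r}^2\le Cr\norm{\nabla f}_{D_r}^2$. Suppose that $\sigma<\eta$. As $f=0$ on $\Gamma_\sigma$, we get $f_\sigma^2\le C\norm{\nabla f}_{D_\sigma}^2$. Radial integration and the Cauchy--Schwarz inequality give $(f_\eta-f_\sigma)^2\le\log(\eta/\sigma)\norm{\nabla f}_{D_\eta}^2$. Hence
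\[
  \norm f_{\Gamma_\eta}^2\le C\eta\Lambda\norm{\nabla f}_{D_\eta}^2 ,
\]
which holds trivially if $\sigma\ge\eta$. The segments $\Gamma_\eta$, $\mu\in\Sigma$, cover $\Sigma^\eta$. In a minimal subcover no point lies in more than two segments, and the same then holds for the discs. Summing over this subcover yields
\begin{equation}\label{eqn:trace}
  \int_{F^+}f(t,0)^2\,\ud t+\int_{F^-}f(t,\pi)^2\,\ud t\le C\eta\Lambda\norm{\nabla f}^2 .
\end{equation}
For $t\in F^+\cup F^-$, cut the circle at $\vartheta=0$ if $t\in F^+$, and at $\vartheta=\pi$ if $t\in F^-$. This leaves one or two arcs of length $\pi/\omega(t)$. Let $g(t,\cdot)$ be affine on each arc and agree with $f(t,\cdot)$ at the cuts. Wirtinger's inequality gives
\[
  \omega(t)\norm{(f-g)(t,\cdot)}\le\norm{\partial_\vartheta(f-g)(t,\cdot)}\le\norm{\partial_\vartheta f(t,\cdot)}.
\]
By~\eqref{eqn:trace}, $\norm{\omega g}\le C(\eta\Lambda)^{1/2}\norm{\nabla f}$, and~\eqref{eqn:poincare} follows.

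\emph{Step 2: an energy estimate.} Let $p$ attain $m=\deg(\Sigma^\sigma)$, and let $v=\max(\log\abs{2p},0)$. As a function of $z$, $v$ is locally Lipschitz and subharmonic. It is harmonic where it is positive, vanishes on $\Sigma^\sigma$, and equals $\log2$ at $z=0$. Let $t_{\min}$ and $t_{\max}$ be the extreme points of $F^+\cup F^-$. Define
\[
  \zeta(t)=\exp\Bigl((1-2\varepsilon)\int_t^\infty\omega(s)\,\ud s\Bigr)\quad\text{for }t\le t_{\max},
\]
and $\zeta(t)=\max(1+t_{\max}-t,0)$ for $t>t_{\max}$. Since $\zeta$ is constant for $t\le t_{\min}$, the product $\zeta^2v$ is a compactly supported Lipschitz function of $z$ that vanishes outside $\{v>0\}$. Harmonicity and the conformal invariance of the Dirichlet integral give $\int\nabla v\cdot\nabla(\zeta^2v)=0$. For $f=\zeta v$ this means that
\[
  \norm{\nabla f}^2=\norm{\zeta'v}^2=(1-2\varepsilon)^2\norm{\omega f}^2+\int_{t_{\max}}^{t_{\max}+1}\!\!\int_0^{2\pi}v^2\,\ud\vartheta\,\ud t .
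\]
Let $\mu$ be an element of $\Sigma$ of largest modulus. In the last integral $\abs z\le e^2\abs\mu$, while $\abs{2p}\le1$ on a real interval of length at least $2\sigma\abs\mu$ that contains $\mu$. The Bernstein--Walsh growth bound for an interval gives $\abs{2p(z)}\le(C/\sigma)^m$, so $v\le Cm\Lambda$ there. Using~\eqref{eqn:poincare} twice, and $(1-2\varepsilon)^2(1+\varepsilon)^2\le1-\varepsilon$, we obtain
\[
  \norm{\omega f}^2\le2\norm{\nabla f}^2\le C\varepsilon^{-1}m^2\Lambda^2 .
\]

\emph{Step 3: conclusion.} For $t_{\min}\le t\le t_{\min}+2\eta$ we have $\omega\ge\frac12$ and $\zeta^2\ge e^{(1-2\varepsilon)\ell-4}$. By subharmonicity, the mean of $v(t,\cdot)$ is at least $\log2$. Hence $\norm{\omega f}^2\ge c\eta e^{(1-2\varepsilon)\ell}$, and comparison with Step~2 completes the proof.
\end{proof}

\begin{theorem}\label{thm:stable}
If $0<\sigma\le1$ and $h\le c\lt^9$, then every frozen pair satisfies
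\[
  \iter_\sigma(\hat S_1,\hat S_2)\ \ge\ c\,\delta^{-1/2}\Bigl(\log\frac e{\sigma\delta}\Bigr)^{-8}.
\]
\end{theorem}
\begin{proof}
Let $\Lambda=\log(e/(\sigma\delta))\ge L$ and $\eta=1/(16C_0^2\Lambda^3)$, so that $\varepsilon=1/(4\Lambda)$ in Lemma~\ref{lem:stable}. The claim is trivial unless $\Lambda^8\le\delta^{-1/2}$, in which case $\eta\ge c\delta\ge c\lt$ and Theorem~\ref{thm:spread} applies. As $4/d\le2$, it provides an active set with
\[
  \abs{\Sigma_\act^\eta}_*\ge\ell:=\log(1/\delta)-10\log\Lambda-C .
\]
Since $\ell\le\Lambda$, we have $(1-2\varepsilon)\ell\ge\ell-\frac12$. Lemma~\ref{lem:stable} now gives $\deg(\Sigma_\act^\sigma)^2\ge c\Lambda^{-6}e^\ell\ge c\,\delta^{-1}\Lambda^{-16}$.
\end{proof}

\begin{Rem}
Theorems~\ref{thm:exact} and~\ref{thm:stable} restrict any bound that is uniform in the mesh and the active set. The active sets in the proof oscillate on the scale of the mesh, and we have not optimized the condition on $h$. The theorems therefore do not predict the iteration counts for the particular meshes and active sets in the experiments of~\cite{PePo}.
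\end{Rem}

\section{Preconditioners that attain the optimal exponents}\label{sec:Specific}

We use the classical Chebyshev bound $\deg([x_0,x_1])\le C(x_1/x_0)^{1/2}$ for $0<x_0<x_1$.

\subsection{Control-free Schur complement preconditioner}

Consider the pair
\begin{equation}\label{eqn:free}
  \hat S_1=S_0=KA_3^{-1}(\lt A_3+a^2K),\qquad \hat S_2=A_3 ,
\end{equation}
which omits the contribution of the control altogether. For $\lambda=0$ it reduces to the approximation of~\cite{RDW,StWa}. Applying the two inverses takes three solves with linear combinations of $K$ and $M$. The following proof uses the standard treatment of large outliers~\cite{AxLi}.

\begin{theorem}\label{thm:free}
On every mesh of the family, the pair~\eqref{eqn:free} satisfies
\[
  \iter_0(\hat S_1,\hat S_2)\le C\delta^{-d/(2d+4)} .
\]
\end{theorem}
\begin{proof}
After exchanging the last two blocks, $\mathcal P_\act^{-1}\mathcal A_\act$ is similar to
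\[
  T=\begin{pmatrix}\eye&G^T\\ G&-R\end{pmatrix},\qquad
  \begin{aligned}
  G&=S_0^{-1/2}\bigl(B_1A_1^{-1/2},\ B_2^TA_3^{-1/2}\bigr),\\
  R&=S_0^{-1/2}A_2S_0^{-1/2}.
  \end{aligned}
\]
Here $0\preceq R\preceq\eye$ and $R+GG^T=\eye+S_0^{-1/2}W_\act S_0^{-1/2}$. For $\abs\mu\le\frac12$, the negative Schur complement of $T-\mu\eye$ satisfies $R+\mu\eye+(1-\mu)^{-1}GG^T\succeq(\frac23-\frac12)\eye$. So $T$ has no eigenvalue in $[-\frac12,\frac12]$.

The eigenvalues of $M^{-1}S_0$ are $s(k_{i,h})$, with the increasing function $s(k)=\lt k+a^2k^2/(1+\lambda k)$. Let $m=\lceil\delta^{-d/(2d+4)}\rceil$ and $k=\delta^{-1/(d+2)}$, and note that $\lambda k\le1$. For $i\ge m$, \eqref{eqn:laplace} gives $k_{i,h}\ge k$, and hence $s(k_{i,h})\ge a^2k^2/2$. By~\eqref{eqn:Wbound}, all but at most $m$ eigenvalues of $S_0^{-1}W_\act$ are bounded by $C/(\delta k^2)\le Cm^2$. Thus $G$ has at most $m$ singular values above $Cm$, and $T$ has at most $2m$ eigenvalues $\mu_i$ of modulus above $C_1m$, for a suitable constant $C_1\ge1$.

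Let $p$ attain $\deg([\frac14,C_1^2m^2])\le Cm$. The product $\prod_i(1-x^2/\mu_i^2)$ vanishes at the $\mu_i$ and lies in $[0,1]$ for $\abs x\le C_1m$. Therefore $p(x^2)\prod_i(1-x^2/\mu_i^2)$ has degree at most $Cm$, equals $1$ at the origin, and has modulus at most $\frac12$ on $\Sigma_\act$.
\end{proof}

\subsection{Matching Schur complement preconditioner}

The pair proposed in~\cite[Sec.~5.2]{PePo} is
\begin{equation}\label{eqn:matching}
  \hat S_1=\lt K+\delta^{-1}M_Q,\quad \hat S_2=D\hat S_1^{-1}D,\quad D=\bigl((\lambda\lt)^{1/2}+a\bigr)K+\delta^{-1/2}M .
\end{equation}
It also takes three elliptic solves per application. For the analysis we replace $M_Q$ by $\beta M$ in $\hat S_1$, and accordingly in $\hat S_2$. By~\eqref{eqn:mass} and Ostrowski's theorem, this multiplies each eigenvalue by a factor in $[\tau^{-1},\tau]$, where
\begin{equation}\label{eqn:tau}
  \tau=\min\bigl(d+2,\ 1+Ch^2/(\lt\delta)\bigr).
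\end{equation}
The modified pair is diagonal in an $M$-orthonormal eigenbasis of $M^{-1}K$. The modified preconditioned matrix is therefore similar to
\[
  T=\begin{pmatrix}\eye&G^T&0\\ G&-R_2&B\\ 0&B&R_3\end{pmatrix},
\]
where $\norm G\le C$ by~\eqref{eqn:Wbound}, and $R_2$, $B$, $R_3$ are diagonal. Their entries for the eigenvalue $k\ge1$ of $M^{-1}K$ are
\[
  r_2(k)=\frac{\lt k}{\lt k+\beta/\delta},\qquad b(k)=\frac{ak}{D(k)},\qquad r_3(k)=\frac{(1+\lambda k)(\lt k+\beta/\delta)}{D(k)^2},
\]
with $D(k)=((\lambda\lt)^{1/2}+a)k+\delta^{-1/2}$. Both $D(k)^2$ and $(1+\lambda k)(\lt k+\beta/\delta)+a^2k^2$ lie between constant multiples of $k^2+\delta^{-1}$. Hence, for $k\ge1$,
\begin{equation}\label{eqn:symbols}
  0\le r_2\le1,\qquad c\le r_3+b^2\le C,\qquad b^2\ge c\delta .
\end{equation}

\begin{theorem}\label{thm:matchupper}
On every mesh of the family, the pair~\eqref{eqn:matching} satisfies $\Sigma_\act\subset[-C,-c\delta]\cup[c,C]$ for all $\act$, and
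\[
  \iter_\sigma(\hat S_1,\hat S_2)\le C\delta^{-1/2}\quad\text{for all }0\le\sigma\le1 .
\]
\end{theorem}
\begin{proof}
By~\eqref{eqn:tau}, it suffices to prove the inclusion for $T$, and $\norm T\le C$ by~\eqref{eqn:symbols}. Write $z=(q,y,u)$, and let $\alpha>0$ be a small constant. On the subspace $y=\alpha Bu$, of dimension $\abs{\ina}+n$, Young's inequality gives
\[
  z^TTz\ge\tfrac12\norm q^2+(2\alpha-C\alpha^2)\norm{Bu}^2+u^TR_3u\ge c\norm z^2 .
\]
On the subspace $q=0$, $u=-\alpha By$, of dimension $n$,
\[
  z^TTz\le-(2\alpha-C\alpha^2)\norm{By}^2\le-c\delta\norm z^2 .
\]
The two dimensions add up to the order of $T$, so the Courant--Fischer theorem proves the inclusion. With adjusted constants it also holds for $\Sigma_\act^\sigma$. The quadratic $x(x-c/2)$ vanishes at $0$ and maps the two intervals into $[c^2\delta/2,2C^2]$. Composing it with the polynomial that attains the Chebyshev bound for this interval gives the result.
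\end{proof}

By Theorem~\ref{thm:stable}, the stable count of the matching pair is optimal up to logarithms. We finally show that its exact count is not, because its outlying eigenvalues approach the origin.

\begin{theorem}\label{thm:matchlower}
If $h\le c\lt^9$, then the pair~\eqref{eqn:matching} satisfies $\iter_0(\hat S_1,\hat S_2)\ge c\delta^{-3/8}$ for $d=2$, and $\iter_0(\hat S_1,\hat S_2)\ge c\delta^{-1/2}$ for $d=3$.
\end{theorem}
\begin{proof}
Let all controls be active. Then $T$ splits into blocks of order two. The negative eigenvalue $-r(k)$ of the block for $k$ is determined by
\begin{equation}\label{eqn:r}
  r=r_2+\frac{b^2}{r+r_3},\qquad r>0 ,
\end{equation}
and we regard $r$ as a function of real $k\ge1$. On any range $1\le k\le C\delta^{-1/2}$ we have $r_3\ge c$, and so $r(k)\le C\delta k^2$. At $k=\delta^{-1/2}$ we have $b\ge c$ and $r_3\le C$, so $r\ge z_0^2$ for a constant $z_0>0$. Multiplying $k$ by $s\ge1$ multiplies $r_2$ and $b$ by factors in $[1,s]$, and $r_3$ by a factor in $[s^{-2},s^2]$. By~\eqref{eqn:r}, it multiplies $r$ by a factor in $[s^{-4},s^4]$. On the above range, $\sqrt r$ is therefore Lipschitz continuous with constant at most $\max_k2\sqrt{r(k)}/k\le C\delta^{1/2}$.

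For $d=2$, every $k\in[1,\delta^{-1/2}]$ lies within $Ck^{1/4}\le C\delta^{-1/8}$ of an eigenvalue $\pi^2(i^2+j^2)$ with $i,j\ge1$, as one sees by choosing first $i$ and then $j$ greedily. For $d=3$ it lies within $C$ of an eigenvalue, since by Gauss's theorem every positive integer congruent to $3$ modulo $8$ is a sum of three odd squares. By~\eqref{eqn:laplace} and the assumption on $h$, the same statements hold for the discrete eigenvalues, and $\tau\le1+\delta$ in~\eqref{eqn:tau}. Since $\sqrt{r(1)}\le C\delta^{1/2}$, it follows that every point of $[0,z_0]$ lies within distance $\varepsilon$ of a point $z$ with $-z^2\in\Sigma_\act$, where $\varepsilon=C\delta^{3/8}$ for $d=2$ and $\varepsilon=C\delta^{1/2}$ for $d=3$.

Let $p$ attain $m=\deg(\Sigma_\act)$, put $\alpha=5/z_0$, and consider the even function
\[
  f(z)=p(-z^2)\Bigl(\frac{\sin\alpha z}{\alpha z}\Bigr)^{4m}.
\]
It tends to zero along the real axis, and its maximum modulus $F$ on $\R$ is at least $f(0)=1$. As $\sin^2 1>\frac12$, we have $\abs{p(-z^2)}\le2^{2m}F$ for real $\abs z\le1/\alpha$. Chebyshev's growth bound then gives $\abs{p(-z^2)}\le(4\alpha\abs z)^{2m}F$ for real $\abs z\ge1/\alpha$. So $\abs{f(z)}\le(4/5)^{2m}F$ for $\abs z\ge z_0$, and the maximum is attained in $[0,z_0]$. The function $f$ is entire of exponential type $4m\alpha$, and Bernstein's inequality~\cite[Ch.~11]{Bo} gives $\abs{f'}\le4m\alpha F$ on $\R$. At a point $z$ within $\varepsilon$ of the maximizer with $-z^2\in\Sigma_\act$, we find $\frac12\ge\abs{f(z)}\ge(1-4m\alpha\varepsilon)F$. Hence $m\ge1/(8\alpha\varepsilon)$.
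\end{proof}

\section{Conclusion}

For the homotopy systems of problem~\eqref{eqn:problem}, we have determined the optimal worst-case exponents of block-diagonal preconditioning with an exact control block and frozen Schur complement approximations. The exponent is $d/(2d+4)$ for {\scshape minres} in exact arithmetic, and $1/2$ for stable residual polynomials. The matching strategy of Pearson and Potschka misses the first and attains the second. Within this block-diagonal framework, an iteration bound that is uniform in $\lambda$, $\gamma$, the mesh, and the active set requires one of the two Schur complement approximations to depend on the active set.

We have not determined the logarithmic factors, nor the exact-arithmetic exponent of the matching pair for $d=2$, which lies between $3/8$ and $1/2$. Lemma~\ref{lem:lip} uses both symmetry and the block-diagonal form, so our results do not cover block-triangular preconditioners within {\scshape gmres}. It also remains open how much the optimal exponents decrease if only active sets with regular boundaries are admitted.

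\end{document}
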